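\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\M}{\mathcal{M}_1}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\KL}{\mathrm{KL}}

\title{Qualitative Robustness in Ill-Posed Estimation Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In ill-posed problems such as nonparametric classification and regression, universal consistency conflicts with Hampel's qualitative robustness. This article determines when the conflict disappears if the admitted errors are arbitrary changes of a small fraction of the data together with small changes of all outputs. If a functional is uniformly continuous in the corresponding metric and has any universally consistent estimator, then it has one that is also qualitatively robust at every distribution. This holds even if the errors are chosen after seeing the sample, and the failure probability is exponentially small. Continuity alone does not suffice. For arbitrary Borel models, we give a necessary and sufficient condition for robustness against such errors. It reduces to Hampel's weak continuity when there are no inputs. For gross errors, robustness costs nothing in pointwise rates of convergence or limit distributions.
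\end{abstract}

\noindent AMS Classification numbers: 62G35, 62G20, 62G08

\smallskip
\noindent KEYWORDS: Qualitative robustness, universal consistency, Hampel's theorem, gross errors, ill-posed problems, machine learning

\section{Introduction}\label{sec-intro}

A statistical method should approach the truth as the sample grows, and it should not be misled by slightly faulty data. Suppose that a quantity $T(P)$ is to be estimated from independent observations $(x_1,y_1),\dots,(x_n,y_n)$ with distribution $P$. In machine learning, the first requirement is called \emph{universal consistency}: the estimates $S_n$ converge to $T(P)$ for every $P$. The second was formalized by \citet{hampel} as \emph{qualitative robustness}: a small change of $P$ causes only a small change of the distribution of $S_n$, uniformly in $n$. Hampel measured changes of $P$ in the weak topology. His theorem and its converse say, in essence, that both requirements can be met if and only if $T$ is weakly continuous; see \citet{cuevas} and \citet{mizera}.

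The targets of machine learning are rarely weakly continuous. \citet{hc11} proved that support vector machines with a fixed regularization parameter are qualitatively robust. They also proved that this property is lost when the parameter tends to zero, as it does in the consistency theorems. Later they showed that such a conflict is inherent in ill-posed problems \citep{hc13}.

A simple example shows the mechanism. Let $X$ be uniform on $[0,1]$, let $Y\in\{0,1\}$ be an independent fair coin, and put $X'=(\lfloor NX\rfloor+Y/2)/N$. For large $N$, the distributions of $(X,Y)$ and $(X',Y)$ are weakly close. Their Bayes errors are $1/2$ and $0$. Hence no universally consistent estimator of the Bayes error is robust in Hampel's sense.

This example moves \emph{every input}. It says nothing about the other errors covered by the weak topology, namely gross errors in a small fraction of the observations and small errors in all outputs. These are measured by a metric $d_c$, defined below, which is the total variation distance if only gross errors are considered. Many ill-posed functionals, the Bayes error among them, are Lipschitz continuous for $d_c$. Can consistency and robustness against these errors then always be had together?

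Hampel's argument does not answer this question. It evaluates $T$ at the empirical measure, and the empirical measure stays at $d_c$-distance one from $P$ whenever the input distribution has no atoms. A consistent estimator must therefore regularize in some way. If all we know is that it converges, then the convergence may be arbitrarily slow in every neighborhood of $P$, and contamination can exploit a different slowly converging neighbor at each sample size.

Our main result is that the answer is nevertheless positive for every uniformly continuous functional. Nothing is assumed about the given estimator except measurability and consistency. For merely continuous functionals the answer is negative, so the literal analogue of Hampel's theorem is false. We also identify the exact condition, which lies between the two.

Earlier results rely on additional structure. Hampel-type theorems for other topologies concern plug-in estimators and use uniform convergence of the empirical measure \citep{zaehle,ksz}. Minimum distance functionals are robust at the population level \citep{donoho}. To turn them into estimators, \citet{zhu} weaken the distance or enlarge the model, in a way adapted to the problem. Among general transformations of estimators, that of \citet{passeggeri} handles a vanishing fraction of outliers. That of \citet{blanc} handles errors which depend on the sample, but it starts from a method that is already robust against independent errors, and its cost grows with the size of the sample space when points can be inserted. \citet{bendavid} and \citet{lechner} show that learnability of a class of distributions does not imply robust learnability. They require sample sizes and error bounds that are uniform over the class. Universal consistency and qualitative robustness are pointwise in $P$, and for these notions we obtain a positive answer.

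Section \ref{sec-setup} introduces the errors and the notions of robustness. Section \ref{sec-main} states the results, and Section \ref{sec-concl} discusses their scope. Auxiliary results, the counterexample and the proofs are collected in the Appendix.

\section{Qualitative Robustness and Resistance}\label{sec-setup}

Let $\X$ and $\Y$ be Polish spaces, let $d_\Y\le1$ be a metric for the topology of $\Y$, and put $\Z=\X\times\Y$. The set of Borel probability measures on $\Z$ is denoted by $\M(\Z)$, and $Ph$ stands for $\int h\,dP$. The size of an error which turns $z=(x,y)$ into $z'=(x',y')$ is
$$c(z,z')=\begin{cases}d_\Y(y,y')&\text{if }x=x',\\ 1&\text{if }x\ne x'.\end{cases}$$
For data sets $D,D'\in\Z^n$ and for $P,Q\in\M(\Z)$, define the metrics
$$c_n(D,D')=\frac1n\sum_{i=1}^n c(z_i,z_i'),\qquad
d_c(P,Q)=\inf_{Z\sim P,\;Z'\sim Q}\E\,c(Z,Z').$$
If $P_\X$ denotes the input distribution, then $\tv(P_\X,Q_\X)\le d_c(P,Q)\le\tv(P,Q)$.

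There are two extreme cases. If $\X$ is a single point, then $d_c$ metrizes weak convergence, and we are in Hampel's setting. If $\Y$ is a single point, or is finite with the discrete metric, then $d_c=\tv$ and $c_n$ is the fraction of altered observations. We call this the \emph{gross error case}.

Let $(\Theta,d)$ be a separable metric space, let $\PP\subset\M(\Z)$ be a model, and let $T:\PP\to\Theta$ be a functional. An \emph{estimator} is a sequence of Borel maps $S_n:\Z^n\to\Theta$. It is \emph{consistent} on $\PP$ if $S_n\to T(P)$ in probability under each $P\in\PP$. The word \emph{universal} refers to $\PP=\M(\Z)$.

The estimator is \emph{qualitatively robust} at $P$ if, for every $\rho>0$, there are $\varepsilon>0$ and $n_0$ such that, for all $Q\in\M(\Z)$,
$$d_c(P,Q)\le\varepsilon\quad\Longrightarrow\quad
d_{\mathrm{Pro}}\big(S_n(Q^n),S_n(P^n)\big)\le\rho\qquad\forall\,n\ge n_0 .$$
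Here $d_{\mathrm{Pro}}$ is the Prokhorov metric. This is the definition in the form of \citet{huber}, with $d_c$ as the distance between the distributions of the data. In the gross error case one can always take $n_0=1$, because $\tv(P^n,Q^n)\le n\,\tv(P,Q)$.

We also use a stronger property, in which the errors may depend on the whole sample. A sequence of Borel sets $A_n\subset\Z^n$ \emph{holds stably} at $P$ if there is an $\varepsilon\in(0,1)$ such that
\begin{equation}\label{stable}
P^n\big(\{D\mid \text{there is a }D'\notin A_n\text{ with }c_n(D,D')\le\varepsilon\}\big)\;\longrightarrow\;0 .
\end{equation}
The set in \eqref{stable} is analytic, so its probability is defined. Finite intersections of sequences which hold stably again hold stably. An estimator of $T$ is \emph{resistant} on $\PP$ if $\{d(S_n,T(P))\le\rho\}$ holds stably at $P$ for every $P\in\PP$ and every $\rho>0$. This is a version of the resistance of \citet{bfy}, with consistency built in.

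Resistance implies qualitative robustness. Indeed, couple the two samples coordinate by coordinate. Markov's inequality and \eqref{stable} give
\begin{equation}\label{coupling}
Q^n\big(d(S_n,T(P))>\rho\big)\;\le\; d_c(P,Q)/\varepsilon+o(1),
\end{equation}
uniformly in $Q$. Letting $n\to\infty$ for $Q\in\PP$ also shows that $T$ must be $d_c$-continuous on $\PP$.

Moreover, the convergence in \eqref{stable} is automatically fast. Let $v_n(D)$ be the $c_n$-distance from $D$ to the complement of $A_n$; distances to the empty set are taken to be $1$. Changing one observation changes $v_n$ by at most $1/n$, and \eqref{stable} gives $P^nv_n\ge3\varepsilon/4$ for large $n$. By the bounded differences inequality \citep{mcdiarmid},
\begin{equation}\label{exponential}
P^n(v_n\le\varepsilon/2)\;\le\;\exp(-n\varepsilon^2/8)\qquad\text{for large }n .
\end{equation}

\section{Main Results}\label{sec-main}

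We begin with the answer to the question in the introduction.

\begin{theorem}\label{thm-main}
Let $T:\M(\Z)\to\Theta$ be uniformly continuous with respect to $d_c$. If $T$ has a universally consistent estimator, then it has an estimator $(R_n)$ which is resistant on $\M(\Z)$. In particular, $(R_n)$ is universally consistent and qualitatively robust at every $P$.
\end{theorem}

By \eqref{exponential}, for every $P$ and $\rho>0$ there is then an $\varepsilon>0$ such that, for large $n$,
$$P^n\Big(\sup_{D':\,c_n(D,D')\le\varepsilon}d\big(R_n(D'),T(P)\big)>\rho\Big)\;\le\;e^{-n\varepsilon^2/2}.$$
This has a consequence even for error-free data. If a uniformly continuous functional can be estimated consistently at all distributions, however slowly, then it can be estimated with exponentially small error probabilities at all distributions.

Uniform continuity cannot be replaced by continuity; see Proposition \ref{prop-counter}. To state the exact condition, call a functional $U:\M(\Z)\to[0,1]$ \emph{regular} if it is uniformly $d_c$-continuous and has a universally consistent estimator. No robustness is required of that estimator.

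\begin{theorem}\label{thm-criterion}
Let $\PP\subset\M(\Z)$ be a Borel set for the weak topology, and let $T:\PP\to\Theta$. The following are equivalent.
\begin{itemize}
\item[(a)] $T$ has an estimator which is resistant on $\PP$.
\item[(b)] $T$ is continuous with respect to the topology generated on $\PP$ by some countable family of regular functionals.
\end{itemize}
Both hold if $T$ has an estimator which is consistent and qualitatively robust at each $P\in\PP$ and consists of continuous maps. The implication (b)$\Rightarrow$(a) is valid for arbitrary subsets $\PP$.
\end{theorem}

\begin{corollary}\label{cor-separable}
If $\PP$ is separable for $d_c$, then $T$ has a resistant estimator on $\PP$ if and only if $T$ is $d_c$-continuous on $\PP$.
\end{corollary}

If $\X$ is a single point, every model is separable, and this is Hampel's criterion. Dominated models are separable too. The model of universal consistency is not separable when $\X$ is uncountable, and it is here that condition (b) goes beyond continuity.

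The next theorem shows that one need not give up the asymptotic behavior of a preferred estimator.

\begin{theorem}\label{thm-free}
Suppose that $T$ has a resistant estimator on $\PP$. Let $(S_n)$ be any estimator which is consistent on $\PP$ and continuous in $(y_1,\dots,y_n)$ for fixed inputs. Let $\eta_n\downarrow0$. Then there is an estimator $(\tilde S_n)$ which is resistant on $\PP$ and satisfies
$$P^n(\tilde S_n=S_n)\;\longrightarrow\;1$$
for every $P\in\PP$ with $P^n\big(d(S_n,T(P))>\eta_n\big)\to0$.
\end{theorem}

The continuity assumption is void in the gross error case. The sequence $(\eta_n)$ may decrease as slowly as we like. For example, $\eta_n=1/\log(n+1)$ preserves every polynomial rate of convergence in probability, together with the corresponding limit distribution.

\smallskip

We finally turn to learning, where the target is a measurable function $f_P:\X\to\R$. A \emph{learning method} is a sequence of Borel maps $\Z^n\times\X\to\R$, $(D,x)\mapsto f_D(x)$. Its error is measured by
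$$d_P(f,f')=\int\min\{|f-f'|,1\}\,dP_\X .$$
It is consistent if $d_P(f_D,f_P)\to0$ in probability, and resistant if $\{d_P(f_D,f_P)\le\rho\}$ holds stably for every $\rho>0$. The choice of distance matters. In the counterexample of \citet{hc11}, the predictor jumps at an input of ideal probability zero. The Hilbert space norm detects this jump, whereas $d_P$ does not.

\begin{corollary}\label{cor-learning}
\textup{(a)} Suppose that $f_P$ is defined for all $P\in\M(\Z)$ and that
$$\sup\{d_P(f_P,f_Q)\mid d_c(P,Q)\le\varepsilon\}\;\longrightarrow\;0\qquad(\varepsilon\to0).$$
If some learning method is universally consistent, then some learning method is resistant on $\M(\Z)$.

\textup{(b)} Let $\mathcal Q\subset\M(\Y)$ and $\tau:\mathcal Q\to\R$ be Borel. Let $\PP$ consist of all $P$ with $P(\cdot|x)\in\mathcal Q$ for $P_\X$-almost all $x$, and put $f_P(x)=\tau(P(\cdot|x))$. There is a learning method which is resistant on $\PP$ if and only if $\tau$ is weakly continuous on $\mathcal Q$.
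\end{corollary}

Part (b) is a conditional form of Hampel's theorem. It covers conditional quantiles whenever they are unique, and the Bayes classifier in the absence of ties. These are the targets of support vector machines with the pinball loss and the hinge loss. No moments, no smoothness in $x$ and no conditions on $P_\X$ are needed. For earlier work on the consistent estimation of robust conditional functionals, see \citet{bf}.

\section{Conclusions}\label{sec-concl}

For a uniformly $d_c$-continuous target, gross errors and small errors in the outputs never stand in the way of universal consistency. Any conflict with Hampel's original notion therefore involves small errors in the inputs. For general targets, Theorem \ref{thm-criterion} describes exactly when resistance is possible.

These are existence results. The estimator in Theorem \ref{thm-main} searches over all subsamples and is not meant for computation, and the tolerated size of errors depends on $P$. We do not claim that the given consistent method is itself robust. Finally, condition (b) is shown to be necessary for resistance, and for qualitative robustness of continuous estimators. We leave open whether it is necessary for qualitative robustness of discontinuous estimators. The counterexample below applies to all estimators.

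\section{Appendix}

Subsection \ref{sec-aux} states three lemmas, Subsection \ref{sec-counter} describes the counterexample, and Subsection \ref{sec-proofs} gives the proofs.

\subsection{Estimability, Selection and Subsampling}\label{sec-aux}

On every separable metric space there are $1$-Lipschitz functions $e_1,e_2,\dots$ with values in $[0,1]$ which determine weak convergence. Thus $q\mapsto e(q)=(qe_i)_{i\in\N}$ maps the probability measures homeomorphically onto a subset of $[0,1]^\N$. The first lemma is the elementary direction of the criterion of \citet{lecam}.

\begin{lemma}\label{lem-estimable}
A functional $U:\M(\Z)\to[0,1]$ has a universally consistent estimator in each of the following cases.
\begin{itemize}
\item[(i)] $U$ is a pointwise limit of functionals $\varphi(P^{m_1}h_1,\dots,P^{m_r}h_r)$, where the $h_i$ are bounded Borel functions and $\varphi$ is continuous on a closed subset of $\R^r$.
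\item[(ii)] $U$ is upper or lower semicontinuous for the weak topology.
\end{itemize}
\end{lemma}

The second lemma combines tests into an estimator, by a comparison rule in the manner of \citet{lepski}. We regard an index $j$ as the \emph{claim} that $d(T(P),t_j)\le s_j$, and we say that the claim is accepted on $A_{j,n}$.

\begin{lemma}\label{lem-selection}
Let $t_j\in\Theta$, $s_j>0$ and Borel sets $A_{j,n}\subset\Z^n$ be given for $j,n\in\N$. Suppose that, for every $P\in\PP$,
\begin{itemize}
\item[(i)] if $d(T(P),t_j)>s_j$, then $(\Z^n\setminus A_{j,n})_n$ holds stably at $P$;
\item[(ii)] for every $s>0$ there is a $j$ with $s_j\le s$ such that $(A_{j,n})_n$ holds stably at $P$.
\end{itemize}
Then $T$ has a resistant estimator on $\PP$.
\end{lemma}

The third lemma compares labels chosen after seeing a sample with labels chosen independently. For a Borel function $g:\Z\to[0,1]$, let $P\otimes g$ be the distribution of $(Z,W)\in\Z\times\{0,1\}$, where $Z\sim P$ and $\Pr(W=1|Z)=g(Z)$. Let $G$ be a bounded Borel function on $(\Z\times\{0,1\})^m$ and let $n\ge m$. For $D\in\Z^n$ and $w\in\{0,1\}^n$, let $\bar G(D,w)$ be the average of $G\big((z_{i_1},w_{i_1}),\dots,(z_{i_m},w_{i_m})\big)$ over all ordered $m$-tuples of distinct indices. Put
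$$\Psi_G(D)=\max_{w\in\{0,1\}^n}\bar G(D,w),\qquad \psi_G(P)=\sup_g\,(P\otimes g)^mG .$$

\begin{lemma}\label{lem-sampling}
If $G$ takes values in an interval of length $b$, then, for all $P$ and $s>0$,
$$P^n\Big(\Psi_G>\psi_G(P)+b\,(2mn^{-1/4}+s)\Big)\;\le\;\exp(-2ns^2/m^2).$$
\end{lemma}

This lemma is not new in substance. It is a variant of the result of \citet{blanc} for adversaries with two choices per observation, and it is related to the sampling theorem of \citet{alon}. We include a proof for general sample spaces. It uses the conditioning argument known as correlation rounding \citep{raghavendra}.

\subsection{A Counterexample}\label{sec-counter}

\begin{proposition}\label{prop-counter}
Let $\X$ be uncountable. There is a $d_c$-continuous functional $T:\M(\Z)\to[0,1]$ which has a universally consistent estimator, but for which every universally consistent estimator fails to be qualitatively robust at some $P$. The failure occurs under contamination by a single fixed point.
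\end{proposition}

The functional depends only on $P_\X$, and the outputs in the construction are constant. We may therefore take $\Y$ to be a single point. By Borel isomorphism, we may take $\X=\{0,1\}^\N\cup\{\ast\}$. Let $\mu_0$ be the distribution of fair coin tossing, and put
$$\Gamma(P,s)=\sup_A\big(P(A)-s\,\mu_0(A)\big),\qquad s>0,$$
where $A$ ranges over the subsets of $\{0,1\}^\N$ which depend on finitely many coordinates. With $\pi=P(\{\ast\})$, the functional is
\begin{equation}\label{counter}
T(P)=\Gamma\Big(P,\frac1{2\pi}\Big)-\Gamma\Big(P,\frac1\pi\Big)\quad\text{if }\pi>0,
\qquad T(P)=0\quad\text{if }\pi=0 .
\end{equation}
The proof uses a random singular measure which small samples cannot detect. This idea goes back to \citet{devroye}.

\subsection{Proofs}\label{sec-proofs}

\textbf{Proof of Theorem \ref{thm-main}:}
We first outline the four parts. Part 1 defines a test of the claim that $T(P)$ is near $t$. It looks for a large subsample on which the given estimator stays near $t$ over a long range of sample sizes. Searching for a well-behaved large subsample is a familiar device; see \citet{steinhardt}. Part 2 shows, by compactness, that false claims are rejected despite gross errors. Part 3 is the main step. By Baire's theorem, there is a slight thinning of $P$ near which the given estimator settles down uniformly, so that some accurate claim is accepted despite gross errors. Part 4 treats small errors in the outputs and applies Lemma \ref{lem-selection}.

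We say that a sequence of sets holds \emph{stably under gross errors} if \eqref{stable} is true with $c_n$ replaced by the fraction of altered observations.

\smallskip
\underline{\textit{Part 1}}: Let $(S_n)$ be universally consistent. We may assume that it converges almost surely under every $P$, by the following device of \citet{nemirovski}. Put $b=\lfloor\sqrt n\rfloor$ and apply $S_b$ to $b$ disjoint blocks. For each of these estimates, find the smallest closed ball around it which contains more than half of them, and return the first estimate with minimal radius. If more than half of the estimates are within $\rho$ of $T(P)$, the result is within $3\rho$ of $T(P)$. By Hoeffding's inequality, the exceptional probability is at most $e^{-b/8}$ for large $n$. This is summable in $n$.

Let $\Theta_0\subset\Theta$ be countable and dense. For each rational $\rho>0$, fix $r=r(\rho)\in(0,1/2)$ such that
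\begin{equation}\label{modulus}
d_c(P,Q)\le r\quad\Longrightarrow\quad d(T(P),T(Q))\le\rho .
\end{equation}
The claims are indexed by triples $j=(t,\rho,k)$ with $t\in\Theta_0$, rational $\rho>0$ and $k\in\N$. Fix such a triple. Given $(z_1,w_1),\dots,(z_m,w_m)$, let $z^\ast_1,\dots,z^\ast_N$ be the points with label $w_i=1$, in their original order. Put $F_m=1$ if
$$d\big(S_l(z^\ast_1,\dots,z^\ast_l),t\big)\le\rho\qquad\text{for all }l\text{ with }k\le l\le N,$$
and put $F_m=0$ otherwise. Thus $F_m$ ignores the points with label $0$, and $F_{m+1}\le F_m$. Define
$$G_m=F_m-\frac{1-w_1}{r},\qquad m_n=\lfloor n^{1/5}\rfloor,\qquad
B_{j,n}=\big\{D\in\Z^n\;\big|\;\Psi_{G_{m_n}}(D)\ge\tfrac12\big\}.$$
In $\bar G_m$, the second term becomes $1/r$ times the fraction of discarded points.

If $Pg>0$, the points with label $1$ in an infinite i.i.d.\ sequence from $P\otimes g$ form an i.i.d.\ sequence from the distribution $P_g$ with $dP_g=g\,dP/Pg$. Note that
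\begin{equation}\label{thinning}
d_c(P,P_g)\le\tv(P,P_g)\le P(1-g).
\end{equation}
In the next two parts, $P$ is arbitrary and $\G=\{g\in L^2(P)\mid0\le g\le1\}$.

\smallskip
\underline{\textit{Part 2}}: \emph{If $d(T(P),t)>2\rho$, then $(\Z^n\setminus B_{j,n})_n$ holds stably under gross errors at $P$.}

The set $\G$ is weakly compact in $L^2(P)$. The function $\varphi_m(g)=(P\otimes g)^mG_m$ is a finite sum of terms
$$\int h(z_1,\dots,z_m)\prod_{i=1}^m g_i(z_i)\,dP^m,\qquad g_i\in\{g,1-g\},$$
with bounded $h$. Such a term is weakly continuous on $\G$ if $h$ is a linear combination of indicators of rectangles. Approximating $h$ in $L^1(P^m)$ approximates the term uniformly on $\G$. Hence $\varphi_m$ is weakly continuous.

The sequence $(\varphi_m)$ decreases, and its limit is nowhere positive. Indeed, if $P(1-g)>r$, then $\varphi_m(g)<0$ for all $m$. Otherwise, \eqref{modulus} and \eqref{thinning} give $d(T(P_g),t)>\rho$. Consistency at $P_g$ then yields $F_m\to0$ almost surely.

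Thus the decreasing compact sets $\{\varphi_m\ge1/8\}$ have empty intersection. So there is an $M$ with $\psi_{G_M}(P)\le1/8$. By Lemma \ref{lem-sampling}, $\Psi_{G_M}(D)\le1/4$ with probability tending to one. On this event, let $D'$ differ from $D$ in a fraction of at most $1/(8M)$ of the points. A random $M$-tuple meets an altered point with probability at most $1/8$. Therefore, once $m_n\ge M$,
$$\Psi_{G_{m_n}}(D')\le\Psi_{G_M}(D')\le\Psi_{G_M}(D)+\tfrac18<\tfrac12 .$$

\underline{\textit{Part 3}}: \emph{For every rational $\rho>0$ there are $t$ and $k$ such that, for $j=(t,\rho,k)$, the sequence $(B_{j,n})_n$ holds stably under gross errors at $P$.}

Choose $t\in\Theta_0$ with $d(T(P),t)<\rho/2$. By \eqref{thinning} and continuity, there is an $r'\in(0,r/8)$ such that $d(T(P_g),t)<\rho$ for all $g$ in
$$\G'=\{g\in\G\mid P(1-g)<r'\}.$$
Now equip $\G$ with the $L^1(P)$-metric. Then $\G$ is complete, and $\G'$ is open and nonempty. For $k\in\N$, with $F_m$ defined from $(t,\rho,k)$, put
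$$\G_k=\big\{g\in\G\;\big|\;(P\otimes g)^mF_m\ge\tfrac78\quad\forall\,m\in\N\big\}.$$
These sets are closed. They cover $\G'$, because $S_l\to T(P_g)$ almost surely under $P_g$. By Baire's theorem, there are $k\in\N$, $g\in\G'$ and $\delta>0$ such that
\begin{equation}\label{baire}
g'\in\G,\quad P|g'-g|\le\delta\qquad\Longrightarrow\qquad g'\in\G_k .
\end{equation}

For the analysis only, attach labels $\xi_i$ to the observations, so that the pairs $(Z_i,\xi_i)$ are i.i.d.\ from $\tilde P=P\otimes g$. We apply Lemma \ref{lem-sampling} on the sample space $\Z\times\{0,1\}$, with new labels $a_i$ and the function
$$\tilde G_m\big((z_i,\xi_i,a_i)_{i\le m}\big)=1-F_m\big((z_i,\xi_ia_i)_{i\le m}\big)-\frac{1-a_1}{\delta}.$$
Let $\alpha:\Z\times\{0,1\}\to[0,1]$ be Borel. Under $\tilde P\otimes\alpha$, the pair $(Z,\xi a)$ has distribution $P\otimes g'$ with $g'=g\,\alpha(\cdot,1)$, and $P|g'-g|\le\Pr(a=0)$. If $\Pr(a=0)\le\delta$, the expectation of $\tilde G_m$ is at most $1/8$ by \eqref{baire}. Otherwise it is negative. Hence $\psi_{\tilde G_m}(\tilde P)\le1/8$ for \emph{all} $m$.

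We have $m_nn^{-1/4}\to0$ and $n/m_n^2\to\infty$. So Lemma \ref{lem-sampling} and the law of large numbers show that, with probability tending to one,
\begin{equation}\label{good}
\Psi_{\tilde G_{m_n}}\big((Z_i,\xi_i)_{i\le n}\big)\le\frac14
\qquad\text{and}\qquad\frac1n\sum_{i=1}^n(1-\xi_i)\le\frac r8 .
\end{equation}
Assume \eqref{good}, and let $D'$ differ from the sample $D$ in a fraction of at most $\varepsilon$ of the points. Put $a_i=1$ if $z_i'=z_i$ and $a_i=0$ otherwise, and let $w_i=\xi_ia_i$. All altered points have label $w_i=0$. Hence
$$\bar F_{m_n}(D',w)=\bar F_{m_n}(D,w)\ge\frac34-\frac\varepsilon\delta,
\qquad
\bar G_{m_n}(D',w)\ge\frac34-\frac\varepsilon\delta-\frac18-\frac\varepsilon r .$$
If $\varepsilon(1/\delta+1/r)\le1/8$, then all such $D'$ belong to $B_{j,n}$. This conclusion does not involve the auxiliary labels, so Part 3 is proved.

\smallskip
\underline{\textit{Part 4}}: We use random rounding to turn small errors into rare gross errors. Let $(y^{(i)})_{i\in\N}$ be dense in $\Y$. For $r=r(\rho)$, let $\kappa(y)$ be the probability vector with entries proportional to $2^{-i}\big(r-d_\Y(y,y^{(i)})\big)_+$. The map $\kappa:\Y\to\ell^1$ is continuous. Let $K=K_\rho$ be the Markov kernel which sends $(x,y)$ to $(x,y^{(i)})$ with probability $\kappa_i(y)$, and let $K^n$ apply it independently to each observation. Since $d_c(P,PK)\le r$, we have $d(T(P),T(PK))\le\rho$.

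We claim:
\begin{equation}\label{transfer}
\begin{gathered}
\text{if $(B_n)$ holds stably under gross errors at $PK$,}\\
\text{then $\big(\{D\mid K^n(D,B_n)\ge3/4\}\big)_n$ holds stably at $P$.}
\end{gathered}
\end{equation}
Let $\varepsilon_0$ be the tolerated fraction of gross errors. Let $B_n^\circ$ be the set of data sets which remain in $B_n$ under all such errors. Then $(PK)^n(B_n^\circ)\to1$. By Markov's inequality, $K^n(D,B_n^\circ)\ge7/8$ with $P^n$-probability tending to one.

For $s\in(0,1)$, put $\omega_s(y)=\sup\{\frac12\|\kappa(y)-\kappa(y')\|_1\mid d_\Y(y,y')<s\}$. This function is lower semicontinuous and tends to zero pointwise as $s\to0$. Moreover,
$$\tv\big(K(z,\cdot),K(z',\cdot)\big)\le\omega_s(y)+c(z,z')/s .$$
Choose $s$ with $P\omega_s<\varepsilon_0/16$. With probability tending to one, we also have $\frac1n\sum_i\omega_s(y_i)\le\varepsilon_0/16$. On these two events, let $c_n(D,D')\le s\varepsilon_0/16$. The roundings of $D$ and $D'$ can be coupled so that the expected fraction of differing points is at most $\varepsilon_0/8$. That fraction exceeds $\varepsilon_0$ with probability at most $1/8$. Hence $K^n(D',B_n)\ge3/4$, which proves \eqref{transfer}.

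For $j=(t,\rho,k)$, put $t_j=t$, $s_j=3\rho$ and $A_{j,n}=\{D\mid K_\rho^n(D,B_{j,n})>1/2\}$. If $d(T(P),t)>3\rho$, then $d(T(PK_\rho),t)>2\rho$. So Part 2, applied to $PK_\rho$, and \eqref{transfer} give condition (i) of Lemma \ref{lem-selection}. Part 3, applied to $PK_\rho$, and \eqref{transfer} give condition (ii). The lemma yields a resistant estimator.
\hfill$\Box$

\medskip
\textbf{Proof of Theorem \ref{thm-criterion}:}
\emph{(b) implies (a).} Let $U_1,U_2,\dots$ be the regular functionals. By Theorem \ref{thm-main}, they have resistant estimators $\hat U_1,\hat U_2,\dots$. Consider all triples $(I,t,s)$, where $I$ is a closed rational box in some $\R^l$, $t\in\Theta_0$ and $s>0$ is rational, such that
$$Q\in\PP,\quad(U_1(Q),\dots,U_l(Q))\in I\qquad\Longrightarrow\qquad d(T(Q),t)\le s .$$
Accept the corresponding claim if $(\hat U_1,\dots,\hat U_l)\in I$. If the claim is false at $P\in\PP$, then $(U_i(P))_{i\le l}$ has positive distance from $I$, so the claim is stably rejected. By (b), there are triples with arbitrarily small $s$ for which $(U_i(P))_{i\le l}$ lies in the interior of $I$. These are stably accepted. Lemma \ref{lem-selection} gives (a).

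\smallskip
For the two remaining implications, fix $t\in\Theta_0$ and a rational $\rho>0$, and put
$$\PP_0=\{P\in\PP\mid d(T(P),t)<\rho\},\qquad\PP_1=\{P\in\PP\mid d(T(P),t)>\rho\}.$$
It suffices to find countably many regular functionals which vanish on $\PP_1$ and have no common zero in $\PP_0$. Collecting them over all $(t,\rho)$ then gives (b).

\smallskip
\emph{(a) implies (b).} Let $(S_n)$ be resistant, and let $v_n(D)$ be the $c_n$-distance from $D$ to $\{d(S_n,t)\ge\rho\}$. Resistance shows that $\PP_0$ is covered by the sets
$$\mathcal C_k=\{P\mid P^nv_n\ge1/k\quad\forall\,n\ge k\},\qquad k\in\N .$$
The natural candidates are the functionals $\inf_{n\ge k}P^nv_n$. Since $v_n$ need not be Borel, we first modify it, using three facts.
\begin{itemize}
\item Call a function $v$ lower semianalytic if all sets $\{v<s\}$ are analytic. If $v(u,D)$ is bounded and lower semianalytic, then so is $(u,P)\mapsto P^nv(u,\cdot)$ \citep[Proposition 7.48]{bertsekas}.
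\item A Borel set covered by countably many coanalytic sets is a union of Borel subsets of them. This is Novikov's separation theorem \citep[Theorem 28.5]{kechris}.
\item Let $\Phi$ be a property of subsets of a Polish space $\mathcal W$. Suppose that $\{u\mid\Phi(A_u)\}$ is coanalytic whenever $\mathcal U$ is Polish and $A\subset\mathcal U\times\mathcal W$ is analytic with sections $A_u$. Then every analytic set with property $\Phi$ lies in a Borel set with property $\Phi$. This is the dual form of the first reflection theorem \citep[Theorem 35.10]{kechris}.
\end{itemize}
Consistency implies that $T$ is Borel on $\PP$, so $\PP_0$ is Borel. The sets $\mathcal C_k$ are coanalytic by the first fact. By the second, $\PP_0=\bigcup_k\mathcal B_k$ with Borel sets $\mathcal B_k\subset\mathcal C_k$.

Fix $k$ and $n\ge k$. For $A\subset\Z^n\times[0,1]$, put
$$v^A(D)=\min\big\{1,\;\inf\{s+c_n(D,D')\mid(D',s)\in A\}\big\}.$$
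This function is $1$-Lipschitz for $c_n$. If $v:\Z^n\to[0,1]$ is $1$-Lipschitz and $A=\{(D,s)\mid s>v(D)\}$, then $v^A=v$. Let $\Phi(A)$ be the property that $P^nv^A\ge1/k$ for all $P\in\mathcal B_k$. By the first fact, the reflection theorem applies to $\Phi$.

Start with $v^{(0)}=v_n$. Given $v^{(i)}$, choose a Borel set $A_i$ with property $\Phi$ which contains the analytic set $\{(D,s)\mid s>v^{(i)}(D)\}$, and put $v^{(i+1)}=v^{A_i}$. Then
$$v^{(i+1)}(D)\;\le\;\min\big\{1,\inf\{s\in\mathbb Q\mid(D,s)\in A_i\}\big\}\;\le\;v^{(i)}(D),$$
and the middle term is Borel in $D$. Hence $v_{k,n}=\lim_iv^{(i)}$ is Borel and $1$-Lipschitz. It satisfies $0\le v_{k,n}\le v_n$, and $P^nv_{k,n}\ge1/k$ for $P\in\mathcal B_k$.

Now put $U_k(P)=\inf_{n\ge k}P^nv_{k,n}$. Coupling samples coordinate by coordinate shows that $U_k$ is $1$-Lipschitz for $d_c$. It is regular by Lemma \ref{lem-estimable}(i), and it is positive on $\mathcal B_k$. For $Q\in\PP_1$, consistency gives $Q^n(v_n=0)\to1$, so $U_k(Q)=0$.

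\smallskip
\emph{Continuous estimators.} Let $(S_n)$ be continuous, consistent and qualitatively robust on $\PP$. By the portmanteau theorem, the set
$$\mathcal O_k=\big\{Q\in\M(\Z)\;\big|\;Q^n\big(d(S_n,t)>\rho\big)>\tfrac12\text{ for some }n\ge k\big\}$$
is weakly open. Let $U_k(P)$ be the $d_c$-distance from $P$ to $\mathcal O_k$. This functional is $1$-Lipschitz, and it vanishes on $\PP_1\subset\mathcal O_k$. If $P\in\PP_0$, consistency and qualitative robustness give $U_k(P)>0$ for large $k$.

By Lemma \ref{lem-estimable}(ii), it remains to show that $U_k$ is weakly upper semicontinuous. Let $P_i\to P$ weakly, let $Q\in\mathcal O_k$, and let $(Z,Z')$ be a coupling of $P$ and $Q$. By Skorokhod's representation, we may assume that there are $Z_i=(X_i,Y_i)\sim P_i$ on the same probability space with $Z_i\to Z$ almost surely. Put $Z_i'=(X_i,Y')$ on $\{X=X'\}$ and $Z_i'=Z'$ elsewhere. Then $Z_i'\to Z'$ almost surely, so the distribution of $Z_i'$ eventually lies in $\mathcal O_k$. Also $\limsup_ic(Z_i,Z_i')\le c(Z,Z')$. Therefore $\limsup_iU_k(P_i)\le\E\,c(Z,Z')$. Taking the infimum over $Q$ and over couplings completes the proof.
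\hfill$\Box$

\medskip
\textbf{Proof of Corollary \ref{cor-separable}:}
Necessity follows from \eqref{coupling}. For sufficiency, let $(P_j)$ be $d_c$-dense in $\PP$. The functionals $d_c(\cdot,P_j)$ are Lipschitz and generate the $d_c$-topology on $\PP$. They are weakly lower semicontinuous, being optimal transport costs for the lower semicontinuous function $c$. So they are regular by Lemma \ref{lem-estimable}(ii), and Theorem \ref{thm-criterion} applies.
\hfill$\Box$

\medskip
\textbf{Proof of Theorem \ref{thm-free}:}
Let $(R_n)$ be resistant. For $m\le\sqrt n$, form $\lfloor n/m\rfloor$ consecutive blocks of length $m$ from $D$. Say that $m$ \emph{supports} $D$ if more than half of these blocks $B$ satisfy $d(S_m(B),S_n(D))\le2\eta_m$. Let $k(D)$ be the smallest $k\in\N$ such that every $m$ with $k\le m\le\sqrt n$ supports $D$. Define
$$\tilde S_n(D)=\begin{cases}S_n(D)&\text{if }d(S_n(D),R_n(D))\le1/k(D),\\ R_n(D)&\text{otherwise.}\end{cases}$$

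Suppose that $P$ satisfies the rate condition. Choose $k_0$ such that $P^m\big(d(S_m,T(P))\le\eta_m\big)\ge3/4$ for $m\ge k_0$. Outside an event of probability at most $\sqrt n\exp(-\lfloor\sqrt n\rfloor/8)$, for each $m\in[k_0,\sqrt n]$ more than half of the block estimates are within $\eta_m$ of $T(P)$. If also $d(S_n,T(P))\le\eta_n$, then $k(D)\le k_0$. Since $d(S_n,R_n)\to0$ in probability, $P^n(\tilde S_n=S_n)\to1$.

To prove resistance, fix any $P\in\PP$ and $\rho>0$. Choose $m\ge1/\rho$ with $\eta_m\le\rho$ and $P^m\big(d(S_m,T(P))<\rho\big)>3/4$. Call a block $B$ \emph{good} if $d(S_m(B'),T(P))\le\rho$ whenever $c_m(B,B')\le s$. For $s<1/m$, such a $B'$ has the same inputs as $B$. By continuity in the outputs, we can fix $s>0$ so that a block is good with probability at least $3/4$. With probability tending to one, at least two thirds of the blocks of $D$ are then good.

If $c_n(D,D')\le s/12$, at most one sixth of the blocks move by more than $s$. So at least half of the block estimates of $D'$ are within $\rho$ of $T(P)$. Let $n\ge m^2$. If $k(D')\le m$, then $m$ supports $D'$, and hence $d(S_n(D'),T(P))\le3\rho$. If $k(D')>m$, then $d(\tilde S_n(D'),R_n(D'))\le\rho$. Since $\{d(R_n,T(P))\le\rho\}$ holds stably, so does $\{d(\tilde S_n,T(P))\le3\rho\}$.
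\hfill$\Box$

\medskip
\textbf{Proof of Corollary \ref{cor-learning}:}
Let $\mathcal A_1\subset\mathcal A_2\subset\cdots$ be finite algebras which together generate the Borel sets of $\X$. Enumerate as $f_1,f_2,\dots$ the rational-valued functions which are measurable for some $\mathcal A_l$. They are dense for every $d_P$. Put $T_i(P)=d_P(f_i,f_P)$.

We first show that it suffices to find a resistant estimator $\hat T_i\in[0,1]$ of each $T_i$. Let $\mathbb P_D$ be the empirical measure, and put
$$\Delta_D(f)=\sum_{i\le n}2^{-i}\big|d_{\mathbb P_D}(f,f_i)-\hat T_i(D)\big|,\qquad
\Delta(f)=\sum_{i\in\N}2^{-i}\big|d_P(f,f_i)-T_i(P)\big| .$$
Let $f_D$ be the first minimizer of $\Delta_D$ among $f_1,\dots,f_n$. By Hoeffding's inequality, $\max_{i,j\le n}|d_{\mathbb P_D}(f_j,f_i)-d_P(f_j,f_i)|\to0$ in probability. Replacing $D$ by $D'$ changes each empirical distance by at most $c_n(D,D')$. Together with the resistance of finitely many $\hat T_i$, this shows that $\max_{j\le n}|\Delta_D(f_j)-\Delta(f_j)|\le\eta$ holds stably for each $\eta>0$. Since $\Delta(f_j)\le T_j(P)$ and $\inf_jT_j(P)=0$, it follows that $\Delta(f_D)\le3\eta$ holds stably. Finally,
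$$d_P(f_D,f_P)\le2T_i(P)+2^i\Delta(f_D)\qquad\forall\,i\in\N .$$
Choosing first $i$ and then $\eta$ proves resistance.

\smallskip
(a) We have $|T_i(P)-T_i(Q)|\le d_P(f_P,f_Q)+d_c(P,Q)$, so $T_i$ is uniformly continuous. To estimate it consistently, train the given method on one half of the sample and compute its empirical distance from $f_i$ on the other half. Theorem \ref{thm-main} now applies.

\smallskip
(b) For necessity, fix $x_0\in\X$. On $\{\delta_{x_0}\otimes q\mid q\in\mathcal Q\}$, the maps $D\mapsto f_D(x_0)$ form a resistant estimator of $\tau(q)$, and $d_c$ metrizes weak convergence. So $\tau$ is continuous by \eqref{coupling}.

For sufficiency, take the functions $e_i$ of Subsection \ref{sec-aux} on $\Y$. For $A\in\bigcup_l\mathcal A_l$ and a monomial $\varphi(q)=qe_{i_1}\cdots qe_{i_N}$ with $N\ge0$, put
$$U_{A,\varphi}(P)=\int_A\varphi\big(P(\cdot|x)\big)\,P_\X(dx).$$
By martingale convergence, this is the limit as $l\to\infty$ of $\sum_CP_\X(C)\,\varphi(P(\cdot|C))$, where $C$ ranges over the atoms of $\mathcal A_l$ in $A$ and null atoms contribute zero. Hence Lemma \ref{lem-estimable}(i) applies.

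Next, let $(Z,Z')$ be a coupling of $P$ and $Q$, and put $\gamma=\E\,c(Z,Z')$ and $\sigma=\Pr(X\in\cdot\,,X=X')$. Let $p_x$ and $q_x$ be the conditional distributions of $Y$ and $Y'$ given $X=X'=x$. Then $\int|p_xe_i-q_xe_i|\,d\sigma\le\gamma$. The distribution $P(\cdot|x)$ is a mixture in which $p_x$ has weight $d\sigma/dP_\X$. Therefore $\int\tv(P(\cdot|x),p_x)\,d\sigma\le\Pr(X\ne X')\le\gamma$, and likewise for $Q$. It follows that $|U_{A,\varphi}(P)-U_{A,\varphi}(Q)|\le(3N+1)\gamma$. So all $U_{A,\varphi}$ are regular.

Suppose that $P_n,P\in\PP$ and that $U_{A,\varphi}(P_n)\to U_{A,\varphi}(P)$ for all $A$ and $\varphi$. Restrict the input distribution of $P_n$ to $A$ and take its image under $x\mapsto e(P_n(\cdot|x))$. By the Stone--Weierstrass theorem, these measures on $[0,1]^\N$ converge weakly to the corresponding measure for $P$. All of them, including the limit, are concentrated on $e(\mathcal Q)$, so they also converge weakly on this subspace. Thus the integrals $\int_A\min\{|a-\tau(P_n(\cdot|x))|,1\}\,dP_{n,\X}$ converge to their counterparts for $P$, for every $a\in\R$. Each $T_i$ is a finite sum of such integrals. It therefore satisfies condition (b) of Theorem \ref{thm-criterion}.
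\hfill$\Box$

\medskip
\textbf{Proof of Lemma \ref{lem-estimable}:}
Suppose that $U_l\to U$ pointwise and that each $U_l$ has an estimator $\hat U_{l,n}$ which is consistent uniformly in $P$. If $l(n)\to\infty$ slowly enough, then $\hat U_{l(n),n}$ is consistent for $U$.

In case (i), extend $\varphi$ continuously to $\R^r$ and estimate each $P^mh$ by an average over disjoint blocks. This is uniformly consistent by Chebyshev's inequality.

In case (ii), we may assume that $U$ is upper semicontinuous. Take the functions $e_i$ on $\Z$, and put $\gamma(P,Q)=\sum_i2^{-i}|Pe_i-Qe_i|$ and $U_l(P)=\sup_Q\big(U(Q)-l\gamma(P,Q)\big)$. Then $U_l\downarrow U$, and $U_l$ is $l$-Lipschitz for $\gamma$. Since $\E\,\gamma(\mathbb P_D,P)\le n^{-1/2}$, the estimator $U_l(\mathbb P_D)$ is uniformly consistent.
\hfill$\Box$

\medskip
\textbf{Proof of Lemma \ref{lem-selection}:}
Given $D\in\Z^n$, let $J\le n$ be maximal such that any two accepted claims $i,j\le J$ satisfy $d(t_i,t_j)\le s_i+s_j$. Among the accepted claims $j\le J$, take the first with minimal $s_j$ and return $t_j$. If there is none, return a fixed point. This defines a Borel map.

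Fix $P$ and $s$, and take $j^\ast$ as in (ii). By (i), the event that $j^\ast$ is accepted and all false claims $j\le j^\ast$ are rejected holds stably. On this event, all accepted claims up to $j^\ast$ are true, so $J\ge j^\ast$ if $n\ge j^\ast$. The selected claim then has $s_j\le s_{j^\ast}\le s$, and
$$d(t_j,T(P))\le d(t_j,t_{j^\ast})+d(t_{j^\ast},T(P))\le3s .$$
Since $s$ was arbitrary, the estimator is resistant.
\hfill$\Box$

\medskip
\textbf{Proof of Lemma \ref{lem-sampling}:}
We may assume that $0\le G\le1$, and also that $n>16m^4$, since the assertion is trivial otherwise. One observation changes $\Psi_G$ by at most $m/n$. By the bounded differences inequality, it suffices to show that $\E\Psi_G\le\psi_G(P)+2mn^{-1/4}$.

Given the sample, let $(W_1,\dots,W_n)$ be uniform on the set of maximizing label vectors. The pairs $V_i=(Z_i,W_i)$ are exchangeable, and $\E\Psi_G=\E\,G(V_1,\dots,V_m)$. Put $\mu=P\otimes\frac12$. Let $\nu_l$ be the conditional distribution of $V_{l+1}$ given $V_{\le l}=(V_1,\dots,V_l)$, and put $a_l=\E\,\KL(\nu_l\|\mu)\ge0$. By exchangeability and convexity, $a_l$ is nondecreasing in $l$. The distribution of $V_{\le n}$ has density at most $2^n$ with respect to $\mu^n$, so the chain rule gives $\sum_{l<n}a_l\le n\log2$. Hence $a_l\le2\log2$ for $l\le n/2$.

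Put $L=\lceil\sqrt n/m\rceil$, so that $Lm\le2\sqrt n\le n/2$. There is an $l\in\{0,m,\dots,(L-1)m\}$ with $a_{l+m}-a_l\le2\log2/L$. Note that $l\le\sqrt n$. Let $\Pi$ be the conditional distribution of $(V_{l+1},\dots,V_{l+m})$ given $V_{\le l}$. All its marginals equal $\nu_l$. Thus
$$\E\,\KL(\Pi\|\nu_l^m)=\sum_{i=0}^{m-1}(a_{l+i}-a_l)\le\frac{2m^2\log2}{\sqrt n}.$$
Let $Q$ be the $\Z$-marginal of $\nu_l$. The $Z_i$ are independent, and the first $l$ labels have entropy at most $l\log2$. Writing $I$ for mutual information, we obtain
$$\E\,\KL(Q\|P)=I(Z_{l+1};V_{\le l})\le\frac{I(Z_{l+1},\dots,Z_n;V_{\le l})}{n-l}\le\frac{l\log2}{n-l}\le\frac{2\log2}{\sqrt n}.$$
The inequalities of Pinsker and Jensen give $\E\,\tv(\Pi,\nu_l^m)\le mn^{-1/4}$ and $\E\,\tv(Q,P)\le n^{-1/4}$. Each realization of $\nu_l$ has the form $Q\otimes g$, so $\nu_l^mG\le\psi_G(P)+m\,\tv(Q,P)$. Since $\E\Psi_G=\E\,\Pi G$, the assertion follows.
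\hfill$\Box$

\medskip
\textbf{Proof of Proposition \ref{prop-counter}:}
The function $\Gamma$ takes values in $[0,1]$. It is nonincreasing and $1$-Lipschitz in $s$, and it is $1$-Lipschitz in $P$ for $\tv$. So the functional \eqref{counter} is continuous wherever $\pi>0$. If $P(\{\ast\})=0$ and $\tv(P,Q)\le\varepsilon$, then $Q(\{\ast\})\le\varepsilon$, and
$$0\le T(Q)\le\Gamma\Big(P,\frac1{2\varepsilon}\Big)-\lim_{s\to\infty}\Gamma(P,s)+2\varepsilon .$$
The right side tends to zero with $\varepsilon$. Hence $T$ is continuous everywhere.

In \eqref{counter}, restrict the suprema to sets depending on the first $l$ coordinates, and multiply by $\min\{l\pi,1\}$. The result is a continuous function of finitely many probabilities, and it tends to $T(P)$ as $l\to\infty$. By Lemma \ref{lem-estimable}(i), $T$ has a universally consistent estimator.

Now let $(S_n)$ be any such estimator. We choose deterministic integers $1=l_1<l_2<\cdots$ and $n_1<n_2<\cdots$ recursively. Let $\beta_j:\{0,1\}^{l_j-1}\to\{0,1\}$ be independent, uniformly distributed random functions. Given these functions, let $\mu_j$ be the distribution of a sequence with
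$$x_{l_i}=\beta_i(x_1,\dots,x_{l_i-1})\qquad\text{for }i\le j,$$
all other coordinates being independent fair coins. Define $\mu_\infty$ by imposing this relation for all $i$. Put
$$Q_j=(1-2^{-j})\mu_j+2^{-j}\delta_\ast,\qquad Q_j'=(1-2^{-j})\mu_\infty+2^{-j}\delta_\ast .$$
The measure $\mu_j$ is uniform on a set of $\mu_0$-measure $2^{-j}$ which depends on finitely many coordinates. Therefore $\Gamma(Q_j,s)=(1-2^{-j}-s2^{-j})_+$ and $T(Q_j)=\frac12-2^{-j}$.

Once $l_1,\dots,l_j$ are fixed, there are only finitely many possible $Q_j$. Choose $n_j$ such that, for all of them,
$$Q_j^{n_j}\big(|S_{n_j}-T(Q_j)|>\tfrac18\big)\le2^{-j}.$$
Then choose $l_{j+1}$ so large that, with probability at least $1-2^{-j}$, the prefixes of length $l_{j+1}-1$ of $n_j$ independent draws from $\mu_j$ are distinct. This is possible because each prefix is uniform on $2^{l_{j+1}-1-j}$ words.

Condition on $\beta_1,\dots,\beta_j$. The prefixes have the same distribution under $\mu_\infty$ as under $\mu_j$. If they are distinct, each later function $\beta_i$ is evaluated at distinct arguments and so produces independent fair coins. Hence the average of $(Q_j')^{n_j}$ over $\beta_{j+1},\beta_{j+2},\dots$ is within $2^{-j}$ of $Q_j^{n_j}$ in total variation. For $j\ge3$ we have $T(Q_j)\ge3/8$, and thus
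$$\E\Big[(Q_j')^{n_j}\big(S_{n_j}<\tfrac14\big)\Big]\le2^{1-j}.$$
These bounds are summable. So there is a realization of $(\beta_j)$ for which $(Q_j')^{n_j}(S_{n_j}<1/4)\to0$. Under the corresponding $\mu_\infty$, however, $S_n$ converges in probability to $T(\mu_\infty)=0$. Since $\tv(Q_j',\mu_\infty)=2^{-j}$ and $n_j\to\infty$, the estimator is not qualitatively robust at $\mu_\infty$.
\hfill$\Box$

\end{document}
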